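# Per-Attribute Privacy for Arbitrary Estimators over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-attribute differential privacy limits the effect of changing one attribute of one record. For several specific tasks it is known to need far fewer samples than protecting the whole record. We bound its cost for every estimation problem over a finite alphabet whose error is measured in a metric.

Let records have $d$ attributes from an alphabet of size $s$, and let an arbitrary estimator have error $\alpha$ with probability $0.9$ on $m$ samples. For every integer $k\ge1$ and every $\varepsilon\le1$, we give a pure $\varepsilon$-per-attribute private algorithm that has error $(2k+1)\alpha$ with probability $0.9$ on
$$O\big(m\,(md)^{1/k}\log(mds)/\varepsilon\big)$$
samples, whatever the metric space. In particular, a logarithmic loss in accuracy and a logarithmic overhead in samples, times $1/\varepsilon$, always suffice.

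The trade-off is inherent. For constant $m$, $k\le d$ and $s\ge(2d)^4$, the worst-case sample complexity of any loss factor in $[2k+1,2k+3)$ is $\Theta(d^{1/k}\log(s)/\varepsilon)$. For binary attributes, the exponent $1/k$ of $d$ remains optimal. Our algorithms are not computationally efficient.

## 1 Introduction

Differential privacy (DP) [DMNS06] hides any change to a person's record, and its cost can grow quickly with the length of the record. Suppose that everyone in a dataset holds the same $d$-bit string. One sample reveals the string, yet an $\varepsilon$-DP algorithm needs $\Omega(d/\varepsilon)$ samples to output it [HT10]. With less data, the privacy parameter has to be large.

Ghazi, Kumar, Manurangsi and Steinke [GKMS22] proposed reporting a second, smaller parameter in such cases, which bounds the effect of a single attribute. They showed that this parameter can be much smaller than the per-person one for marginals, histograms and robust learning of halfspaces. For histograms, the dependence on $d$ drops to $\log d$.

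Each of their algorithms uses the way its task is aligned with the attributes. A marginal reads few attributes, the substrings of a frequent string are frequent, and a robust classifier tolerates a few flipped bits. A general estimator has no such structure. It may begin by hashing every record, so that changing one attribute is as disruptive as replacing the person. This leaves the reach of the framework unclear: *Is per-attribute privacy cheap only for specially structured tasks, or for statistical estimation in general?*

We show that it is cheap in general, provided that the attributes take finitely many values and the error is measured in a metric. We also show that some accuracy must be given up in return, and we quantify how much.

### 1.1 Contributions

Records lie in $\Sigma^d$ with $|\Sigma|=s$, and $\varepsilon\le1$ is the per-attribute parameter. We start from any $m$-sample estimator with values in any metric space. The *loss factor* is the ratio of the private error bound to the non-private one. In this overview all failure probabilities are constant.

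(i) We make the estimator per-attribute private, under pure DP, with loss factor $2k+1$ and $O(m(md)^{1/k}\log(mds)/\varepsilon)$ samples (Theorem 8). The bound involves no sensitivity, dimension or covering number. With loss factor $O(\log(2md))$, it suffices to have $O(m\log(mds)/\varepsilon)$ samples, and the algorithm need not know how accurate the estimator is (Theorem 9).

(ii) We prove that, for $k\le d$ and $s\ge(2d)^4$, any loss factor below $2k+3$ can require $\Omega(md^{1/k}\log(s)/\varepsilon)$ samples (Theorem 14). For constant $m$ this matches (i) up to a constant factor that does not depend on $k$. The optimal exponent of $d$ is thus a step function of the loss factor: it is $1$ on $[3,5)$, $1/2$ on $[5,7)$, $1/3$ on $[7,9)$, and so on. The same exponents hold for binary attributes.

(iii) We give three applications (Section 5.2).

- A sample complexity bound that is polynomial in $1/\alpha$ carries over to per-attribute privacy, at the same accuracy, up to polylogarithmic factors and $1/\varepsilon$.
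- Means can be estimated in any norm within a factor $O(\log^2(nds)/\varepsilon)$ of the error of the empirical mean, on each distribution, once $n\gtrsim\log(nds)/\varepsilon$.
- Any finite workload of bounded queries can be answered with a maximum error that depends only polylogarithmically on $d$. Up to logarithmic factors, this is the guarantee asked for in the conclusion of [GKMS22].

| Alphabet | Loss factor | Samples sufficient | Samples necessary in the worst case |
|---|---|---|---|
| $s\ge(2d)^4$ | in $[2k+1,2k+3)$ | $O\big(m(md)^{1/k}\log(ms)/\varepsilon\big)$ | $\Omega\big(md^{1/k}\log(s)/\varepsilon\big)$ |
| $s=2$ | in $[2k+1,2k+3)$ | $O\big(m(md)^{1/k}\log(md)/\varepsilon\big)$ | $\Omega_\xi\big(md^{(1-\xi)/k}\log(d)/\varepsilon\big)$ |

*Table 1: The cost of making an $m$-sample estimator $\varepsilon$-per-attribute private, for $1\le k\le d$, any fixed $\xi\in(0,1)$, and large $d$.*

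## 2 Formal Definitions & Basic Properties

Throughout, $\Sigma$ is an alphabet of size $s\ge2$ and $\mathcal X=\Sigma^d$. We take $\varepsilon\in(0,1]$ and $\beta\in(0,1/2)$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant. A *cell* is one attribute of one record. Datasets are *neighbors* if they differ in one cell, and $\|\cdot\|_0$ denotes Hamming distance.

**Definition 1 (Per-Attribute DP [KM11, GKMS22]).** An algorithm $M$ is $(\varepsilon,\delta)$-$\nabla_0$DP if
$$\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$$
for all neighbors $x,x'$ and all events $S$. When $\delta=0$ we write $\varepsilon$-$\nabla_0$DP.

All our algorithms have $\delta=0$. We use the following standard facts, which hold for any positive privacy parameters.

**Lemma 2 (Basic Properties [DMNS06, MT07]).**

(a) If $M$ is $(\varepsilon,\delta)$-$\nabla_0$DP and $x,x'$ differ in $T$ cells, then $\Pr[M(x)\in S]\le e^{\varepsilon T}\big(\Pr[M(x')\in S]+\delta/\varepsilon\big)$.

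(b) Under adaptive composition, pure privacy parameters add. If the algorithms read fixed disjoint sets of records, the composition has the largest of the parameters.

(c) Let $W_x$ be nonnegative weights on a countable set, with positive finite sum. If $W_x\le e^\eta W_{x'}$ pointwise for all neighbors $x,x'$, then sampling in proportion to $W_x$ is $2\eta$-$\nabla_0$DP.

**Definition 3 (Accuracy).** Let $(\mathcal Y,\rho)$ be a metric space. An *estimator* is a function $f:\mathcal X^m\to\mathcal Y$. Given a distribution $\mathcal D$ on $\mathcal X$ and a target $\theta\in\mathcal Y$, we call $f$ *$\alpha$-accurate for $(\mathcal D,\theta)$* if
$$\Pr_{u\sim\mathcal D^m}[\rho(f(u),\theta)\le\alpha]\ge0.9 .$$

## 3 Related Work

**Definitions.** Attribute-level privacy appears in the work of Kifer and Machanavajjhala [KM11], and it is a case of metric DP [CABP13]. We use the notation of [GKMS22]. The result there that is closest to ours is the histogram algorithm. It handles the case where $f$ is the identity and most records agree exactly.

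**Algorithms.** We follow the sample-and-aggregate framework of Nissim, Raskhodnikova and Smith [NRS07], which runs the estimator on blocks of data and combines the results privately. Our aggregation problem is a metric version of locating a cluster [NSV16]. Recent black-box transformations treat real-valued functions [LRSS25, SS25] and high-dimensional ones [AAS26]. Other transformations start from robust estimators [HKMN23, AUZ23].

All of these protect whole records. Any general transformation with that guarantee has worst-case overhead $\Omega(d)$ under pure DP [HT10], and $\tilde\Omega(\sqrt d)$ under approximate DP [BUV14]. The case $k=1$ of our algorithm is the usual exponential mechanism over the range of $f$. The new part is the range $k\ge2$.

**Techniques.** Several of our ingredients are known.

- Sampling from a posterior with a Lipschitz log-likelihood is private [MT07, DNMR14].
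- Balancing likelihood against description length is the principle of minimum complexity estimation [BC91].
- Log-likelihood is the potential function of private multiplicative weights [HR10]. Fitzsimons [Fit26] samples an entire multiplicative-weights transcript at once, under standard pure DP. We also sample a whole sequence of updates, with different weights and a different analysis.
- Our "bets" are the betting scores of [Sha21], and Lemma 7 is the optimality condition for log-optimal portfolios [CT06, §16.2].
- The lower bound applies a packing argument [HT10] to labels that are distributed as in replicated secret sharing [ISN87].

Trade-offs of a similar shape occur for distance oracles [TZ05] and for nearest neighbor search in $\ell_\infty$ [Ind01, ACP08]. We use no results from those works.

## 4 Aggregation in an Arbitrary Metric Space

A block of $m$ records is a string in $U=\Sigma^N$, where $N=md$. In this section the input is an arbitrary list of blocks $u_1,\dots,u_B\in U$. We write
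$$\lambda=\log(2Ns).$$

**Definition 4 (Aggregation Problem).** Fix $f:U\to\mathcal Y$ and $\alpha\ge0$. A point $\theta\in\mathcal Y$ is an *$\alpha$-center* of the input if $\rho(f(u_i),\theta)\le\alpha$ for at least $2B/3$ indices $i$. The task is to output a point close to $\theta$.

**Theorem 5.** Let $f:U\to\mathcal Y$, let $\alpha\ge0$, and let $k\ge1$ be an integer. Suppose that
$$B\ge\frac{24}{\varepsilon}\Big(\lambda N^{1/k}+9+\log\frac{k}{\beta^2}\Big).\tag{1}$$
Then there is an $\varepsilon$-$\nabla_0$DP algorithm with the following guarantee. For every input and every $\alpha$-center $\theta$ of it, the output is within $(2k+1)\alpha$ of $\theta$ with probability at least $1-\beta$.

The exponential mechanism solves this problem if its base measure gives mass at least $e^{-c\varepsilon B}$ to good outputs, for a small constant $c$. The uniform measure on $U$ only guarantees mass $e^{-N\log s}$. We will choose a better base measure privately. Each time the notion of a good output is relaxed by $2\alpha$, the exponent will shrink by a factor of order $\varepsilon B/\lambda$.

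### 4.1 Warmup: A Private Model That Is Hard to Bet Against

We use three notions.

- A *model* is a function $p:U\to(0,1]$ such that $\sum_up(u)\le1$, and $p(u)\le e^\lambda p(u')$ whenever $\|u-u'\|_0=1$.
- A *bet* against $p$ is a function $b:U\to[0,\infty)$ with $\sum_up(u)b(u)\le1$.
- A *rule* $\mathcal R$ assigns to each model $p$ a countably supported distribution $\mathcal R_p$ on bets against $p$. It does not depend on the input.

A bet that pays well on the input shows how the model could be improved. The next lemma privately finds a model that a given rule is unlikely to improve by much.

**Lemma 6.** For every rule $\mathcal R$ and every $\gamma>0$, there is a $2\gamma\lambda$-$\nabla_0$DP algorithm that, on every input, outputs a model $p$ with
$$\mathbb E_p\ \mathbb E_{b\sim\mathcal R_p}\left[\prod_{i=1}^B\Big(\frac{1+b(u_i)}4\Big)^\gamma\right]\le2 .$$

*Proof.* Given a model $p$ and a bet $b$ against it, define
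$$p^b(u)=\frac14\sum_{v\in U}p(v)\big(1+b(v)\big)e^{-\lambda\|u-v\|_0}.$$
We check that $p^b$ is a model. For every $v$,
$$\sum_ue^{-\lambda\|u-v\|_0}=\big(1+(s-1)e^{-\lambda}\big)^N\le e^{1/2}<2 .$$
Since $\sum_vp(v)(1+b(v))\le2$, the total mass of $p^b$ is at most $1$. Changing one cell of $u$ changes each summand by a factor of at most $e^\lambda$. Finally, the summand $v=u$ gives
$$p^b(u)\ge p(u)\cdot\frac{1+b(u)}4>0.\tag{2}$$

Now build a countable rooted tree that does not depend on the input. Each node $\sigma$ has a model $p_\sigma$ and a prior weight $\pi(\sigma)$. The root has the uniform model and weight $1$. For each $b$ in the support of $\mathcal R_{p_\sigma}$, the node $\sigma$ has a child $\sigma b$ with
$$p_{\sigma b}=(p_\sigma)^b,\qquad \pi(\sigma b)=\tfrac12\,\pi(\sigma)\,\mathcal R_{p_\sigma}(b).$$
The weights at depth $t$ sum to $2^{-t}$. The algorithm samples a node in proportion to
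$$W(\sigma)=\pi(\sigma)\prod_{i=1}^Bp_\sigma(u_i)^\gamma$$
and outputs its model. The normalizer $Z=\sum_\sigma W(\sigma)$ lies in $(0,2]$. Changing one cell changes each $W(\sigma)$ by a factor of at most $e^{\gamma\lambda}$, so Lemma 2(c) gives privacy.

Every node has at most one parent. Together with (2), this gives
$$Z\ge\sum_\sigma\sum_bW(\sigma b)\ge\frac12\sum_\sigma W(\sigma)\ \mathbb E_{b\sim\mathcal R_{p_\sigma}}\left[\prod_{i=1}^B\Big(\frac{1+b(u_i)}4\Big)^\gamma\right].$$
Dividing by $Z/2$ proves the lemma. ∎

The sampled node may be very deep. Its depth affects neither the privacy parameter nor the guarantee, because the proof compares each node only with its children.

### 4.2 Our Algorithm

To use Lemma 6, we need base measures for which a poorly covered input yields a profitable bet.

**Lemma 7.** Let $p$ be a model and let $\sim$ be a reflexive, symmetric relation on $U$. There is a distribution $\nu$ on $U$ such that $w(u):=\nu(\{v:v\sim u\})$ is positive for all $u$, and such that for every $v\in U$ the function
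$$b_v(u)=\frac{\mathbf 1[u\sim v]}{w(u)}$$
is a bet against $p$.

*Proof.* Consider
$$\Phi(\nu)=\sum_up(u)\log\nu(\{v:v\sim u\}).$$
This function is upper semicontinuous on the simplex, and by reflexivity it is finite at the uniform distribution. Let $\nu$ be a maximizer. Since $\Phi(\nu)$ is finite and $p$ is positive, $w$ is positive.

Move $\nu$ toward the point mass at $v$. The one-sided derivative of $\Phi$ in this direction is $\sum_up(u)(b_v(u)-1)$, and it cannot be positive. Hence $\sum_up(u)b_v(u)\le\sum_up(u)\le1$. ∎

For $j\in[k]$, write $u\sim_jv$ if $\rho(f(u),f(v))\le2j\alpha$. For every model $p$, fix a distribution $\nu_j^p$ and bets $b^p_{j,v}$ as given by Lemma 7 for the relation $\sim_j$. Let $\nu_0^p$ be uniform on $U$.

> **Algorithm 1: Metric Aggregation**
>
> **Input:** $u_1,\dots,u_B\in U$. **Parameters:** $f,\alpha,k,\varepsilon$.
>
> 1. Define the rule $\mathcal R_p$ as follows: draw $j$ uniformly from $[k]$, draw $v$ from $\nu^p_{j-1}$, and return $b^p_{j,v}$.
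> 2. Obtain a model $p$ from Lemma 6, with this rule and $\gamma=\varepsilon/(4\lambda)$.
> 3. Let $c(v)=|\{i:u_i\sim_kv\}|$. Sample $v\in U$ in proportion to $\nu^p_{k-1}(v)\,e^{\varepsilon c(v)/4}$.
> 4. **Output** $f(v)$.

The rule draws a bet of level $j$ from the measure of level $j-1$. This links consecutive radii in the analysis.

### 4.3 Analysis

We now prove Theorem 5.

**Privacy.** Step 2 is $(\varepsilon/2)$-$\nabla_0$DP by Lemma 6. One cell changes each count $c(v)$ by at most $1$, so for fixed $p$, Step 3 is $(\varepsilon/2)$-$\nabla_0$DP. Composition gives $\varepsilon$.

**Utility.** Fix an $\alpha$-center $\theta$. Let $I=\{i:\rho(f(u_i),\theta)\le\alpha\}$, so that $|I|\ge2B/3$. For $0\le j\le k$, define
$$A_j=\{v\in U:\rho(f(v),\theta)\le(2j+1)\alpha\},\qquad H_j=\log\frac1{\nu_j^p(A_j)}.$$
The $H_j$ are nonnegative functions of the random model $p$. By the triangle inequality,
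$$A_{j-1}\subseteq\{v:v\sim_ju_i\}\subseteq A_j\qquad\text{for all }i\in I,\ j\in[k].\tag{3}$$
The set $A_0$ is nonempty, so $H_0\le N\log s\le N\lambda$. The other $H_j$ are finite by (3) and Lemma 7.

Set
$$K=\frac{2\gamma B}3=\frac{\varepsilon B}{6\lambda},\qquad L=\log\frac{4k}\beta .$$
By (1), $K\ge4N^{1/k}$.

*Step 1: a large $H_j$ yields profitable bets.* Let $j\in[k]$, $v\in A_{j-1}$ and $i\in I$. By (3), the numerator of $b^p_{j,v}(u_i)$ is $1$ and its denominator is at most $\nu_j^p(A_j)$. Thus $b^p_{j,v}(u_i)\ge e^{H_j}$. On the remaining blocks the bet is nonnegative. Since $\frac32\log4<3$,
$$\prod_{i=1}^B\Big(\frac{1+b^p_{j,v}(u_i)}4\Big)^\gamma\ge\exp\big(\gamma|I|H_j-\gamma B\log4\big)\ge e^{K(H_j-3)}.$$

*Step 2: the $H_j$ decay geometrically.* The rule chooses level $j$ and some $v\in A_{j-1}$ with probability $e^{-H_{j-1}}/k$. Lemma 6 therefore gives
$$\mathbb E_p\left[\sum_{j=1}^k\exp\big(K(H_j-3)-H_{j-1}\big)\right]\le2k .$$
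By Markov's inequality, the sum is at most $4k/\beta$ with probability at least $1-\beta/2$. Fix a model $p$ for which this holds. Then
$$H_j\le3+\frac{H_{j-1}+L}K\qquad\text{for all }j\in[k].$$
Since $K\ge2$, induction gives $H_j\le H_0/K^j+6+L$. Using $H_0\le N\lambda$ and $K^k\ge4N$, we get
$$H_{k-1}\le\frac{\lambda K}4+6+L=\frac{\varepsilon B}{24}+6+L.\tag{4}$$

*Step 3: the final selection succeeds.* By (3), every $v\in A_{k-1}$ has $c(v)\ge2B/3$, and every $v\notin A_k$ has $c(v)\le B/3$. So the algorithm selects a point outside $A_k$ with probability at most
$$\frac{e^{\varepsilon B/12}}{e^{-H_{k-1}}\,e^{\varepsilon B/6}}\le\exp\Big(6+L-\frac{\varepsilon B}{24}\Big)\le\frac\beta2 .$$
The first inequality is (4). The second follows from (1), because $6+L+\log(2/\beta)\le9+\log(k/\beta^2)$.

Hence $v\in A_k$ with overall probability at least $1-\beta$, which proves Theorem 5. ∎

## 5 Private Estimation & Applications

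Our main upper bound follows by splitting the sample into blocks.

**Theorem 8.** Let $f:\mathcal X^m\to\mathcal Y$ be an estimator, let $\alpha\ge0$, and let $k\ge1$ be an integer. Suppose that
$$n\ge\frac{Cm}\varepsilon\Big((md)^{1/k}\log(2mds)+\log\frac1\beta\Big).$$
Then there is an $\varepsilon$-$\nabla_0$DP algorithm $M:\mathcal X^n\to\mathcal Y$ such that, whenever $f$ is $\alpha$-accurate for $(\mathcal D,\theta)$,
$$\Pr_{x\sim\mathcal D^n}\big[\rho(M(x),\theta)\le(2k+1)\alpha\big]\ge1-\beta .$$

*Proof.* We may assume $k\le\lceil\log(2md)\rceil$. Indeed, at that value $(md)^{1/k}\le e$, so lowering $k$ to it only changes $C$.

Split the sample into $B=\lfloor n/m\rfloor$ blocks. Then (1) holds with $N=md$ and failure probability $\beta/2$. By Hoeffding's inequality [Hoe63], $\theta$ is an $\alpha$-center except with probability $e^{-B/10}\le\beta/2$. Now apply Theorem 5. ∎

### 5.1 Adapting to an Unknown Error

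An estimator can be much more accurate on some distributions than on others. A single private algorithm can follow its accuracy on all of them.

**Theorem 9.** Let $f:\mathcal X^m\to\mathcal Y$ be an estimator, and let $n\ge Cm\log(2mds/\beta)/\varepsilon$. There is an $\varepsilon$-$\nabla_0$DP algorithm $M:\mathcal X^n\to\mathcal Y$ such that, for every $\alpha\ge0$ and every $(\mathcal D,\theta)$ for which $f$ is $\alpha$-accurate,
$$\Pr_{x\sim\mathcal D^n}\big[\rho(M(x),\theta)\le(4\lceil\log(2md)\rceil+5)\,\alpha\big]\ge1-\beta .$$

We choose the radius as a quantile of the distance between two independent estimates. This distance can take exponentially many values, so the usual private quantile algorithm [Smi11] would be too costly. The next lemma, proved in Appendix A, uses Lemma 6 to give it a better base measure.

**Lemma 10.** Let $g:\Sigma^N\to\mathbb R$, and let $B\ge C\log(2Ns/\beta)/\varepsilon$. There is an $\varepsilon$-$\nabla_0$DP algorithm that, on any input $u_1,\dots,u_B\in\Sigma^N$, outputs a value $t$ in the range of $g$. With probability at least $1-\beta$, this value satisfies
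$$|\{i:g(u_i)\le t\}|\ge0.72B\qquad\text{and}\qquad|\{i:g(u_i)<t\}|\le0.8B .$$

*Proof of Theorem 9.* Form $3B$ blocks of $m$ records, where $B=\lfloor n/(3m)\rfloor$. Group the first $2B$ blocks into pairs. Apply Lemma 10 to the pairs, with $N=2md$ and $g(u,u')=\rho(f(u),f(u'))$, to obtain $t\ge0$. Then run Algorithm 1 on the last $B$ blocks, with radius $t$ and $k=\lceil\log(2md)\rceil$. Give each stage failure probability $\beta/4$. The stages read disjoint records, so the algorithm is $\varepsilon$-$\nabla_0$DP.

By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], the empirical distribution function of $g$ is uniformly within $0.005$ of the true one, except with probability $2e^{-2(0.005)^2B}\le\beta/4$. Assume this, and assume that the first stage succeeds. We draw two conclusions.

- We have $\Pr[g\le2\alpha]\ge0.81$, so more than $0.8B$ pairs have $g\le2\alpha$. Hence $t\le2\alpha$.
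- We have $\Pr[g\le t]\ge0.715$ for a fresh pair. By averaging, some $\theta'$ in the range of $f$ satisfies $\Pr_{u\sim\mathcal D^m}[\rho(f(u),\theta')\le t]\ge0.715$. Since $0.715+0.9>1$, it follows that $\rho(\theta',\theta)\le t+\alpha$.

The last $B$ blocks are independent of $t$ and $\theta'$. By Hoeffding's inequality, $\theta'$ is a $t$-center of them except with probability $\beta/4$. If the second stage also succeeds, its output is within
$$(2k+1)t+t+\alpha\le(4k+5)\alpha$$
of $\theta$. ∎

### 5.2 Applications

When the non-private error decays polynomially with the sample size, larger blocks compensate for the loss factor.

**Corollary 11 (Polynomial Rates).** Let $\mathcal P$ be a family of pairs $(\mathcal D,\theta)$, and let $A\ge1$ and $c>0$. Suppose that for every $\alpha\in(0,1)$, some estimator on $\lceil A\alpha^{-c}\rceil$ samples is $\alpha$-accurate for all of $\mathcal P$. Then for every $\alpha\in(0,1)$, some $\varepsilon$-$\nabla_0$DP algorithm has error at most $\alpha$ with probability $0.9$ on all of $\mathcal P$, using
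$$O_c\Big(\frac{A}{\varepsilon\alpha^c}\,\log^{c+1}\frac{2Ads}\alpha\Big)$$
samples.

*Proof.* Let $k=\lceil\log(2Ads/\alpha)\rceil$, and apply Theorem 8 to the estimator of accuracy $\alpha/(2k+1)$. Its sample size is $m=O_c(Ak^c\alpha^{-c})$. Hence $\log(2mds)=O_c(k)$ and $(md)^{1/k}=O_c(1)$. ∎

For example, this applies to any class of distributions on $\Sigma^d$ that can be learned at a polynomial rate in total variation, Hellinger or Wasserstein distance.

For the next two corollaries, assume $n\ge C\log(2nds)/\varepsilon$. We can then choose a block size $m=\Theta(\varepsilon n/\log(2nds))$ for which Theorem 9 applies with $\beta=0.05$, and so does Theorem 5 with $k=\lceil\log(2md)\rceil$.

**Corollary 12 (Means in Any Norm).** Let $n\ge C\log(2nds)/\varepsilon$, and let $\phi$ map $\mathcal X$ into a normed space. Write
$$\mu=\mathbb E_{z\sim\mathcal D}[\phi(z)],\qquad \mathrm{err}_n(\mathcal D)=\mathbb E_{x\sim\mathcal D^n}\Big\|\frac1n\sum_{i=1}^n\phi(x_i)-\mu\Big\| .$$
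There is an $\varepsilon$-$\nabla_0$DP algorithm $M$ such that, for every $\mathcal D$, with probability at least $0.9$,
$$\|M(x)-\mu\|\le O\big(\log^2(2nds)/\varepsilon\big)\cdot\mathrm{err}_n(\mathcal D).$$

*Proof.* By Markov's inequality, the empirical mean of a block is $10\,\mathrm{err}_m(\mathcal D)$-accurate. Adding independent centered terms to a sum cannot decrease its expected norm, by Jensen's inequality. So $m\cdot\mathrm{err}_m(\mathcal D)\le n\cdot\mathrm{err}_n(\mathcal D)$. Now apply Theorem 9. ∎

**Corollary 13 (Maximum Error).** Let $n\ge C\log(2nds)/\varepsilon$, and let $\mathcal Q$ be a finite set of functions $q:\mathcal X\to[0,1]$. There is an $\varepsilon$-$\nabla_0$DP algorithm that, on every dataset $x\in\mathcal X^n$, with probability at least $0.9$, estimates all the averages $\frac1n\sum_iq(x_i)$ to within
$$O\left(\sqrt{\frac{\log(2|\mathcal Q|)\,\log^3(2nds)}{\varepsilon n}}\right).$$

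*Proof.* Permute the records at random and split them into blocks. Run Algorithm 1, with $f$ the vector of block averages and $\rho$ the $\ell_\infty$ distance. This is private for each fixed permutation, and hence private overall.

Take $\alpha=\sqrt{\log(200|\mathcal Q|)/(2m)}$. By Hoeffding's inequality for sampling without replacement [Hoe63], each block is within $\alpha$ of the true answer vector with probability at least $0.99$. By Markov's inequality, that vector is an $\alpha$-center with probability at least $0.97$. Now apply Theorem 5. ∎

For $w$-way marginals on $\{0,1\}^d$ we have $|\mathcal Q|\le(2d)^w$. So $\frac{w}{\varepsilon\alpha^2}\operatorname{polylog}\frac d{\varepsilon\alpha}$ records give maximum error $\alpha$ under pure per-attribute DP. The corresponding bound of [GKMS22] is $O(w^{3/2}\log(d)/(\varepsilon\alpha^2))$. It uses concentrated DP, and it controls only averages over attribute-disjoint queries.

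## 6 Lower Bound

We now show that both the exponent $1/k$ of $d$ and the loss factor $2k+1$ in Theorem 8 are optimal.

**Theorem 14.** Let $m\ge1$, $d\ge2$ and $1\le k\le d$. In each case below there are a finite metric space, a family of pairs $(\mathcal D_\theta,\theta)$, and an $m$-sample estimator that is $1$-accurate for all of them, with the following property. Let $M$ be an $n$-sample algorithm that, for every $\theta$, has error less than $2k+3$ with probability at least $1/2$.

(a) Suppose $s\ge(2d)^4$. If $M$ is $(\varepsilon,\delta)$-$\nabla_0$DP with $0\le\delta\le\varepsilon/s$, then
$$n=\Omega\big(md^{1/k}\log(s)/\varepsilon\big).$$

(b) Suppose $s=2$, $\xi\in(0,1)$, and $d$ is sufficiently large in terms of $\xi$. If $M$ is $\varepsilon$-$\nabla_0$DP, then
$$n=\Omega_\xi\big(md^{(1-\xi)/k}\log(d)/\varepsilon\big).$$

The unknown parameter will be a labeling of a complete $(k+1)$-uniform hypergraph, and a record will show the labels at one vertex. Any $k+1$ vertices share a hyperedge, which forces an accurate output to contain a correct label. But each label occurs in only a small fraction of the records, so a private algorithm cannot recover any label from a small sample.

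### 6.1 The Construction

**Parameters.** A record has room for $r$ labels, each made of $\ell$ attributes. In case (a), take $\ell=1$ and $r=d-1$. In case (b), take $\ell=\lfloor d^\xi\rfloor$ and $r=\lfloor d/(2\ell)\rfloor$. In both cases $1\le r<d$.

Let $V\ge k+1$ be the largest integer with $\binom{V-1}k\le r$. Let $E$ be the set of all $(k+1)$-element subsets of $[V]$. Then
$$V\le k+r<2d,\qquad|E|\le d^2,\qquad\frac V{k+1}\ge\frac{(r+1)^{1/k}}{2e}.\tag{5}$$
The first bound follows from $\binom{V-1}k\ge V-k$. For the second, $|E|=\frac V{k+1}\binom{V-1}k\le r^2$. For the third, the maximality of $V$ gives $r+1\le\binom Vk\le(eV/k)^k$.

**The metric space.** A *labeling* $\theta$ assigns a label $\theta_h\in\Sigma^\ell$ to each $h\in E$. A *star* consists of an index $i\in[V]$ and a label for each hyperedge containing $i$. Form a bipartite graph in which every labeling is joined to the $V$ stars obtained by restricting it. Let $\mathcal Y$ be the vertex set of this graph, and let $\rho$ be the graph distance truncated at $2k+3$.

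**The distributions.** Let $q=\min\{1,3/m\}$. A draw from $\mathcal D_\theta$ is a uniformly random star of $\theta$ with probability $q$. Otherwise it is a fixed blank record, which has index $0$.

A record stores its index, then its labels in a fixed order, then constant padding. By (5), the index fits in one attribute in case (a), and in at most $d/2$ bits in case (b).

The non-private estimator returns the first star among its $m$ records, or an arbitrary point if there is none. Its error is $1$ except with probability $(1-q)^m\le e^{-3}<0.1$.

### 6.2 Analysis

View each $y\in\mathcal Y$ as a guess $y_h$ for every label. If $y$ is a star, fill in its missing labels with a fixed default.

**Lemma 15.** If $\theta$ is a labeling and $\rho(y,\theta)<2k+3$, then $y_h=\theta_h$ for some $h\in E$.

*Proof.* There is a path from $\theta$ to $y$ with at most $2k+2$ edges. It alternates between labelings and stars, so it contains at most $k+1$ stars. Choose $h\in E$ containing all their indices. Every point on the path carries a label for $h$, and consecutive points agree on that label. ∎

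Now draw $\theta$ uniformly, and draw $x\sim\mathcal D_\theta^n$. The indices of the records are independent of $\theta$. Let $T_h$ be the number of records whose index lies in $h$. It is binomial with mean
$$\tau=\frac{nq(k+1)}V .$$

**Lemma 16.** Fix $h\in E$ and condition on the indices of all records.

(i) If $\ell=1$ and $M$ is $(\varepsilon,\delta)$-$\nabla_0$DP, then $\Pr[M(x)_h=\theta_h]\le e^{\varepsilon T_h}(1/s+\delta/\varepsilon)$.

(ii) If $s=2$ and $M$ is $\varepsilon$-$\nabla_0$DP, then $\Pr[M(x)_h=\theta_h]\le(1+e^{-\varepsilon T_h})^{-\ell}$.

*Proof.* Condition also on all labels other than $\theta_h$, which remains uniform. Let $x^a$ be the dataset obtained when $\theta_h=a$, and put $P(a\mid a')=\Pr[M(x^{a'})_h=a]$. The datasets $x^a$ and $x^{a'}$ differ in $T_h\|a-a'\|_0$ cells. We must bound the average of $P(a\mid a)$ over $a$.

For (i), fix any $a_0\in\Sigma$. Lemma 2(a) gives $P(a\mid a)\le e^{\varepsilon T_h}(P(a\mid a_0)+\delta/\varepsilon)$. Averaging over $a$ proves the claim.

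For (ii), Lemma 2(a) gives
$$2^\ell=\sum_{a,a'}P(a\mid a')\ge\sum_aP(a\mid a)\sum_{a'}e^{-\varepsilon T_h\|a-a'\|_0}=(1+e^{-\varepsilon T_h})^\ell\sum_aP(a\mid a).$$
Rearranging proves the claim. ∎

*Proof of Theorem 14.* By Lemma 15 and a union bound,
$$\frac12\le\sum_{h\in E}\Pr[M(x)_h=\theta_h].\tag{6}$$
By (5) and $q\le3/m$,
$$n=\frac{\tau V}{q(k+1)}\ge\frac{\tau\,m\,(r+1)^{1/k}}{6e}.\tag{7}$$
It remains to bound $\tau$ from below.

(a) Since $\varepsilon\le1$, we have $\mathbb E[e^{\varepsilon T_h}]\le\exp(\tau(e^\varepsilon-1))\le e^{2\varepsilon\tau}$. Lemma 16(i) and (6) now give
$$\frac12\le\frac{2d^2}s\,e^{2\varepsilon\tau}.$$
Hence $e^{2\varepsilon\tau}\ge s/(4d^2)\ge\sqrt s$, and so $\tau\ge\log(s)/(4\varepsilon)$. Substitute this and $r+1=d$ into (7).

(b) Let $t=\xi\log(d)/(2\varepsilon)$, and suppose for contradiction that $\tau\le te^{-1-6/\xi}$. The Chernoff bound gives
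$$\Pr[T_h\ge t]\le(e\tau/t)^t\le e^{-6t/\xi}\le d^{-3}.$$
When $T_h<t$, Lemma 16(ii) bounds the probability of a correct guess by
$$(1+d^{-\xi/2})^{-\ell}\le\exp\big(-\ell d^{-\xi/2}/2\big),$$
which is at most $d^{-3}$ for large $d$. The right side of (6) is then at most $2/d<1/2$, a contradiction.

Thus $\tau>te^{-1-6/\xi}$. Substitute this and $r+1\ge d^{1-\xi}/2$ into (7). ∎

Theorems 8 and 14(a) match up to an absolute constant whenever $m\le\min\{2^k,s\}$.

They also determine the complexity of aggregation itself. Take $m=1$ and $d=N$, so that every sampled block is within distance $1$ of $\theta$. It follows that, for $N\ge2$, $k\le N$ and $s\ge(2N)^4$, every loss factor in $[2k+1,2k+3)$ needs $\Theta(N^{1/k}\log(s)/\varepsilon)$ blocks in the worst case, at constant failure probability.

## 7 Discussion

**Interpretation.** Consider binary attributes, constant $\varepsilon$, and estimators with $m\le\operatorname{poly}(d)$. By Theorem 8, a polylogarithmic sample overhead is always possible with loss factor $O(\log d/\log\log d)$. By Theorem 14(b), it is not always possible with loss factor $o(\log d/\log\log d)$. So the mild dependence on $d$ found in [GKMS22] extends to all estimation in a metric, and in the worst case this loss in accuracy is its price.

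**What is protected.** By Lemma 2(a), our algorithms are also $d\varepsilon$-DP for whole records. A small per-attribute parameter should not be read as protection against membership inference. For instance, Corollary 13 releases accurate one-way marginals from $\operatorname{polylog}(d)$ records, and such a release can be traced [DSSUV15]. The cautions in [GKMS22] about information repeated across attributes apply here as well.

**Limitations.** Our upper bounds concern sample complexity only. Algorithm 1 uses the value of $f$ on every possible block, and its models have exponential size. The alphabet must be finite, and the proof needs the triangle inequality at (3). For large $m$, the bounds differ by a factor $m^{1/k}$ and by the dependence on $m$ inside the logarithm. For binary attributes we determine the exponent of $d$, but not the lower-order factors.

## 8 Conclusion

Any estimator over a finite alphabet, with values in any metric space, can be made $\varepsilon$-per-attribute private. A logarithmic factor in accuracy and a logarithmic factor times $1/\varepsilon$ in samples suffice. A smaller loss factor $2k+1$ costs a further factor of at most $(md)^{1/k}$ in samples, and the exponent of $d$ cannot be improved.

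**Further work.** Two questions remain. First, is the factor $m^{1/k}$ needed? It is needed for aggregating arbitrary blocks, but an estimation algorithm could also exploit the independence of the records inside a block. Second, for which estimators can the model of Lemma 6 be represented and sampled in polynomial time?

## Appendix A: Missing Proof from Section 5

*Proof of Lemma 10.* Let $U=\Sigma^N$, $\lambda=\log(2Ns)$ and $\gamma=\varepsilon/(4\lambda)$. For a model $p$, let $\bar p$ be its normalization to a probability distribution, so that $\bar p\ge p$.

**The rule.** For $u,v\in U$, let $[u,v]$ be the set of $z\in U$ such that $g(z)$ lies between $g(u)$ and $g(v)$, endpoints included. For an integer $j\ge0$, put
$$J(v,j)=\{u:\bar p([u,v])\le2^{-j}\}.$$
If $J(v,j)$ is nonempty, let $u_-$ and $u_+$ minimize and maximize $g$ on it. Then $J(v,j)\subseteq[u_-,v]\cup[u_+,v]$, so $\bar p(J(v,j))\le2^{1-j}$.

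Therefore $2^{j-1}\mathbf 1_{J(v,j)}$ is a bet against $p$. The rule draws $v$ from $\bar p$, independently draws $j\ge0$ with probability $2^{-j-1}$, and returns this bet.

**The algorithm.** Obtain $p$ from Lemma 6 with this rule. Define
$$c(v)=\min\Big\{|\{i:g(u_i)\le g(v)\}|-0.72B,\ \ 0.8B-|\{i:g(u_i)<g(v)\}|\Big\}.$$
Sample $v$ in proportion to $\bar p(v)e^{\varepsilon c(v)/4}$, and output $g(v)$.

**Privacy.** One cell changes each $c(v)$ by at most $1$. So each of the two steps is $(\varepsilon/2)$-$\nabla_0$DP.

**Utility.** The output is correct exactly when $c(v)\ge0$. Let $A=\{v:c(v)\ge0.02B\}$. The first term in $c(v)$ is nondecreasing in $g(v)$ and the second is nonincreasing, so $A$ is the preimage under $g$ of an interval.

Among the inputs $v=u_1,\dots,u_B$, at most $0.74B$ make the first term smaller than $0.02B$, and at most $0.22B$ make the second term smaller than $0.02B$. Hence at least $0.04B$ inputs lie in $A$.

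Let $j=j(p)\ge0$ be the integer with $2^{-j-1}<\bar p(A)\le2^{-j}$. If $u,v\in A$, then $[u,v]\subseteq A$. Thus $A\subseteq J(v,j)$ for every $v\in A$.

The rule draws this $j$ and some $v\in A$ with probability at least $2^{-2j-2}$. For the resulting bet, the product in Lemma 6 is at least
$$\Big(\max\{1,2^{j-1}\}^{0.04B}\cdot4^{-B}\Big)^\gamma\ge2^{K(j-51)},\qquad\text{where }K=0.04\gamma B .$$
Our assumption on $B$ gives $K\ge3$. By Lemma 6 and Markov's inequality, with probability at least $1-\beta/2$,
$$K(j-51)-2j-2\le\log_2(4/\beta).$$
If $j\ge51$, the left side is at least $j-155$. So on this event $j\le155+\log_2(4/\beta)$, and hence $\bar p(A)\ge2^{-158}\beta$.

In the final selection, the points with $c(v)<0$ have total weight at most $1$, while $A$ has weight at least $\bar p(A)e^{\varepsilon B/200}$. The selection therefore fails with probability at most $2^{158}\beta^{-1}e^{-\varepsilon B/200}$. This is at most $\beta/2$ when $C$ is large enough. ∎
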